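# PFAFFIAN UNIVERSAL BARRIER FUNCTIONS: SIGNED CHEBYSHEV SYSTEMS AND A CLASSIFICATION OF CONES IN GENERAL POSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faybusovich and Gekhtman expressed the universal barrier function of the cone generated by a Chebyshev system over a finite set through a Pfaffian. We extend their formula to every strictly feasible sign pattern and to a larger class of polyhedral cones, which we call cones of Gale type. For constraint vectors in general position we prove the converse: if the characteristic function is the Pfaffian of a constant skew-symmetric form in the normalized constraint vectors, bordered to any size, then the cone is of Gale type. We also show that, in variable dimension, adding one inequality to a polynomial Chebyshev cone makes exact evaluation of the characteristic function #P-hard.

**Key words.** interior-point methods, Chebyshev systems, Pfaffians, cyclic polytopes

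**AMS subject classifications.** 90C51, 52B11, 15A15, 90C34

## 1. Introduction.

Let $K\subset\mathbf R^{n+1}$ be a proper cone, i.e. a closed convex cone with nonempty interior and no lines. Its universal barrier function [17], [12] is, up to normalization,

$$\Phi(x)=\ln I(x),\qquad I(x)=\int_{K^*}e^{-\langle x,y\rangle}d\mu(y),$$

where $\mu$ is the Lebesgue measure. The barrier parameter of $\Phi$ is $n+1$, however many inequalities describe $K$ [5]. The difficulty is to evaluate $I$. This was done for Chebyshev systems on intervals in [10]. L. Faybusovich and M. Gekhtman [11] then treated the cones $K=\{x:\langle x,v_j\rangle\ge0,\ j=1,\dots,m\}$, where $v_1,\dots,v_m$ is a (weak) Chebyshev system. For odd $n$ their result is

$$I(x)=\mathrm{Pf}\,D(x),\qquad D(x)=\sum_{j=1}^{m-1}\frac{v_jv_{j+1}^T-v_{j+1}v_j^T}{\langle x,v_j\rangle\langle x,v_{j+1}\rangle},\tag{1.1}$$

and there is a similar formula for even $n$.

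Geometrically, (1.1) computes the volume of a cyclic polytope. Such volume formulas go back to I.J. Schoenberg [19] and A. Nudelman [18], and have been studied recently by means of path signatures [7], [16]. C. Améndola, D. Lee and C. Meroni [1] extended them to limits of convex curves. The polytopes behind all these results are cyclic polytopes or their limits.

In the present paper we determine how far (1.1) can be extended for vectors in general position. First, we allow the sign of a generalized polynomial to be prescribed arbitrarily at each point. The hyperplanes of a Chebyshev system cut $\mathbf R^{n+1}$ into $2\sum_{i\le n}\binom{m-1}{i}$ chambers, and (1.1) concerns one opposite pair of them. We show that the same matrix $D(x)$ serves all chambers, once it is bordered with one column for each sign change and at most one more (Theorem 2). A formula of this kind holds for all cones of *Gale type* (Theorem 1). The cross-sections of these cones are, combinatorially, products of the cross-section of one chamber with any number of simplices.

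Our main result, Theorem 3, says that there is nothing else. Replace the path $1,2,\dots,m$ in (1.1) by any graph with constant real weights, and allow a border of any size (Definition 4). If any $n+1$ of the vectors $v_j$ are linearly independent, then $I$ has such a representation if and only if the cone is of Gale type. We do not classify degenerate systems, for which other examples exist.

The chambers themselves are known objects. Their arrangement is studied in [14]. In the polynomial case their duals are the Veronese polytopes of M.-C. Brandenburg and R. Púček [4], and our Proposition 1 is a version of the description of facets given there. Lemma 1 is a form of the known description of canonical forms of polytopes [3], [9]. To our knowledge, the formulas outside the cyclic case and the classification are new. The proof of the classification uses principal pivoting [20], planarity of the graphs of 3-polytopes, and the idea, taken from the theory of pure spinors [6], that a family of Pfaffians is determined by the linear operators annihilating it.

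## 2. Signed Chebyshev systems and cones of Gale type.

Let $n\ge1$, let $v_1,\dots,v_m\in\mathbf R^{n+1}$ be nonzero, and let

$$K=\{x:\langle x,v_j\rangle\ge0,\ \forall j\in[1,m]\}.$$

Suppose that $K$ is proper. For $x\in int(K)$ put $w_j=v_j/\langle x,v_j\rangle$. Integration over the level sets of $\langle x,\cdot\rangle$ gives

$$I(x)=(n+1)!\,\mu(\mathrm{conv}(0,w_1,\dots,w_m)).\tag{2.1}$$

The system is *in general position* if any $n+1$ of its vectors are linearly independent. It is *simple* if each facet of $K^*$ contains $v_j$ for exactly $n$ indices $j$. General position implies simplicity.

For a simple system, let $\Sigma$ be the family of the index sets of the facets of $K^*$. These are the facets of the simplicial $n$-polytope $\mathrm{conv}(w_1,\dots,w_m)$. We use the following standard facts [21].

- An $(n-1)$-subset of a facet lies in exactly two facets, and any two facets are connected by a chain of such adjacencies.
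- The link of an $(n-2)$-subset of a facet is a polygon.
- The link of an $(n-3)$-subset of a facet is the boundary of a 3-polytope, so its graph is planar.

Let $e_1,\dots,e_m$ be the standard basis of $\mathbf R^m$. For $J\subset[1,m]$, the symbols $e_J$, $v_J$, $w_J$ denote the corresponding vectors in increasing order of indices, or their exterior product. Let $\partial$ be the antiderivation of $\Lambda\mathbf R^m$ with $\partial e_j=1$. For a bivector $\omega$ write $\omega^{(r)}=\omega^r/r!$. For $\tau=\sum_{|J|=n+1}\tau_Je_J$ put

$$R_\tau(x)=\sum_J\tau_J\det[w_J].$$

Finally, for a simple system put

$$\sigma=\sum_{F\in\Sigma}\mathrm{sign}(\det[y,v_F])\,e_F,$$

where $y$ is any point of $int(K^*)$.

**LEMMA 1.** *Let the system be simple.*

*(a) We have $\partial\sigma=0$. Every $\rho=\sum_{F\in\Sigma}\rho_Fe_F$ with $\partial\rho=0$ is a multiple of $\sigma$.*

*(b) If $\partial\tau=\sigma$, then $I=R_\tau$ on $int(K)$.*

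*(c) If the system is in general position and $I=R_\tau$ on $int(K)$, then $\partial\tau=\sigma$.*

**Proof.** Let $S\cup\{i\}$ and $S\cup\{j\}$ be adjacent facets. Modulo the span of $v_S$, the vector $y$ is a positive combination of $v_i$ and $v_j$. Hence $\det[y,v_i,v_S]$ and $\det[y,v_j,v_S]$ have opposite signs, and $\partial\sigma=0$. The equation $\partial\rho=0$ determines the coefficient of a facet from that of an adjacent one. This proves (a).

The cones spanned by $v_1$ and the facets not containing it triangulate $K^*$. The one over $F$ contributes $|\det[w_1,w_F]|$ to $I(x)$. Thus $I=R_{\tau_0}$, where $\tau_0=e_1\wedge\sigma$, and $\partial\tau_0=\sigma$.

Let $\phi$ be the homomorphism of exterior algebras with $\phi(e_j)=w_j$. Since $\langle x,w_j\rangle=1$, we have $\phi\partial=\iota_x\phi$, where $\iota_x$ is contraction with $x$. This contraction is injective on $\Lambda^{n+1}\mathbf R^{n+1}$. Therefore $R_\tau(x)=I(x)$ if and only if $\phi(\partial\tau-\sigma)=0$. This proves (b).

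In case (c), write $\partial\tau-\sigma=\sum_S\rho_Se_S$. We obtain the identity of rational functions

$$\sum_{|S|=n}\frac{\rho_S\,v_S}{\prod_{j\in S}\langle x,v_j\rangle}=0.$$

Fix $S$, multiply by $\prod_{j\in S}\langle x,v_j\rangle$, and take for $x$ a nonzero vector orthogonal to all $v_j$, $j\in S$. By general position, $\langle x,v_j\rangle\ne0$ for $j\notin S$. Hence all terms but one vanish, and $\rho_S=0$. ∎

**DEFINITION 1.** *Let $\mathcal B$ be a partition of $[1,m]$ into nonempty blocks $B_1,\dots,B_q$, together with integers $p\le q$ and $r\ge0$ such that*

$$2r<p,\qquad m-q+2r=n.$$

*The blocks $B_1,\dots,B_p$ are placed on a circle in this order and are called cyclic. The others are called free. Choose $r$ disjoint pairs of neighboring cyclic blocks. Take all elements of these $2r$ blocks, and all but one element of each of the other blocks. The $n$-sets obtained in this way form the Gale family $\Sigma(\mathcal B)$. A simple system, or its cone, is of Gale type if $\Sigma=\Sigma(\mathcal B)$ for some $\mathcal B$.*

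Choose $b_s\in B_s$. Let $s+1$ be read modulo $p$ in the following sum, and put

$$\beta=\bigwedge_{s=1}^q\ \bigwedge_{j\in B_s\setminus\{b_s\}}(e_j-e_{b_s}),\qquad\omega=\sum_{s=1}^pe_{b_s}\wedge e_{b_{s+1}},\qquad\sigma(\mathcal B)=\beta\wedge\omega^{(r)}.$$

Observe that $\beta\wedge e_i=\beta\wedge e_j$ whenever $i$ and $j$ lie in the same block.

**LEMMA 2.** *We have $\sigma(\mathcal B)=\sum_{F\in\Sigma(\mathcal B)}\pm e_F$ and $\partial\sigma(\mathcal B)=0$. If a system is simple and $\Sigma(\mathcal B)\subset\Sigma$, then $\Sigma(\mathcal B)=\Sigma$ and $\sigma(\mathcal B)=\pm\sigma$.*

**Proof.** The factor of $\beta$ belonging to $B_s$ is $\sum_{j\in B_s}\pm e_{B_s\setminus\{j\}}$, and its product with $e_{b_s}$ is $\pm e_{B_s}$. Since $2r<p$, a set of $r$ disjoint neighboring pairs is determined by its union. This gives the expansion. Clearly $\partial\beta=0$ and $\partial\omega=0$. The last assertion follows from Lemma 1(a). ∎

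**DEFINITION 2.** *Let $t_1<\dots<t_m$, $m\ge n+1$. Vectors $u(t_1),\dots,u(t_m)\in\mathbf R^{n+1}$ form a Chebyshev system if $\det[u(t_{j_0}),\dots,u(t_{j_n})]>0$ whenever $j_0<\dots<j_n$. They form a weak Chebyshev system if these determinants are nonnegative and not all zero. Given $\epsilon_j=\pm1$, the vectors $v_j=\epsilon_ju(t_j)$ form the corresponding signed system.*

With $x(t)=\langle x,u(t)\rangle$, the cone of a signed system is given by the inequalities $\epsilon_jx(t_j)\ge0$. Put

$$\Gamma=\{j\in[1,m-1]:\epsilon_j\ne\epsilon_{j+1}\},\qquad\kappa=|\Gamma|.$$

Consider the cycle with edges $(1,2),\dots,(m-1,m),(m,1)$. *Mark* the edges $(j,j+1)$, $j\in\Gamma$. If $n-\kappa$ is odd, mark $(m,1)$ as well.

**PROPOSITION 1.** *The cone of a signed Chebyshev system is proper if and only if $\kappa\le n$. In this case it is of Gale type. All blocks are cyclic, and they are the connected components of the graph on $[1,m]$ formed by the marked edges.*

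**Proof.** The linear relation among any $n+2$ of the vectors $u(t_j)$ has coefficients of alternating signs. If $\kappa>n$, we can therefore find a vanishing positive combination of some of the $v_j$, and $int(K)$ is empty.

Let $\kappa\le n$. The number of marked edges is $n-2r$ for some integer $r\ge0$. There are $p=q=m-n+2r>2r$ components, so they define a Gale family. Put $e_{m+1}=e_1$. By the observation preceding Lemma 2,

$$\sigma(\mathcal B)=\pm\bigwedge_{(j,j+1)\text{ marked}}(e_j-e_{j+1})\wedge\Big(\sum_{j=1}^me_j\wedge e_{j+1}\Big)^{(r)}.\tag{2.2}$$

Hence each $F\in\Sigma(\mathcal B)$ is a disjoint union of $r$ edges and of one endpoint of each marked edge.

Let $i<i'$ be two indices outside $F$. Each of the $r$ edges has either both or neither of its endpoints strictly between $i$ and $i'$. Thus the number of elements of $F$ between $i$ and $i'$ has the parity of the number of $j\in\Gamma$ with $i\le j<i'$. It follows that $\det[v_i,v_F]$ and $\det[v_{i'},v_F]$ have the same sign.

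So one of the linear forms $\pm\det[\,\cdot\,,v_F]$ is positive at all $v_j$, $j\notin F$. Every index is omitted by some $F\in\Sigma(\mathcal B)$, since $2r<p$. The sum of these forms is therefore an interior point of $K$. The system is in general position, so $K$ is proper, the system is simple, and $\Sigma(\mathcal B)\subset\Sigma$. Apply Lemma 2. ∎

**REMARK 1.** Any sequence of cyclic blocks arises in this way: number the elements consecutively and let the signs change exactly inside the blocks. A free block multiplies the cross-section of $K$, combinatorially, by a simplex. A free block with one element is a redundant inequality. Thus a simple system is of Gale type exactly when the cross-section of $K$ is combinatorially a product of simplices and at most one cross-section of a signed Chebyshev cone.

**EXAMPLE 1.** Let $n=4$, $m=7$, $\epsilon=(+,+,+,-,-,-,-)$. The blocks are $\{7,1\},\{2\},\{3,4\},\{5\},\{6\}$, and $r=1$. The family $\Sigma$ consists of

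$$1237,\ 1247,\ 1234,\ 2347,\ 1345,\ 3457,\ 1356,\ 1456,\ 3567,\ 4567,\ 1367,\ 1467.$$

So $K$ has seven facets and 12 extreme rays. A Chebyshev cone in $\mathbf R^5$ with seven facets has 14 extreme rays.

## 3. Pfaffian representations of universal barrier functions.

We identify a bivector $a\wedge b$ with the matrix $ab^T-ba^T$.

**DEFINITION 3.** *Let $D$ be a skew-symmetric matrix of order $n+1$, and let $E=[a_1,\dots,a_l]$, where $n+1-l=2h\ge0$. The bordered Pfaffian is*

$$\mathrm{Pf}(D|E)=\mathrm{Pf}\begin{bmatrix}D&E\\-E^T&0\end{bmatrix}.$$

Let $f_1,\dots,f_l$ be the additional basis vectors. Then $\mathrm{Pf}(D|E)$ is the coefficient of the top basis element in $(D+\sum_sa_s\wedge f_s)^{(h+l)}$. Hence, up to sign, it is the coefficient of the top basis element in $a_1\wedge\dots\wedge a_l\wedge D^{(h)}$. Consequently, for vectors $c_s\in\mathbf R^m$ and a bivector $\eta$,

$$\tau=c_1\wedge\dots\wedge c_l\wedge\eta^{(h)}\quad\text{implies}\quad R_\tau=\pm\mathrm{Pf}\big(\phi(\eta)\,\big|\,[\phi(c_1),\dots,\phi(c_l)]\big).\tag{3.1}$$

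**THEOREM 1.** *Let the system be of Gale type and $x\in int(K)$. Put $D_{\mathcal B}=\sum_{s=1}^pw_{b_s}\wedge w_{b_{s+1}}$, with $s+1$ read modulo $p$. Let $E_{\mathcal B}$ have the columns $w_{b_1}$ and $w_j-w_{b_s}$, for $j\in B_s\setminus\{b_s\}$, $s\in[1,q]$. Then*

$$I(x)=|\mathrm{Pf}(D_{\mathcal B}|E_{\mathcal B})|.$$

**Proof.** Let $\tau=e_{b_1}\wedge\beta\wedge\omega^{(r)}$. By Lemma 2, $\partial\tau=\sigma(\mathcal B)=\pm\sigma$. Apply Lemma 1(b) and (3.1). ∎

For a signed Chebyshev system the vectors $w_j=u(t_j)/x(t_j)$ do not involve the signs, and the result takes a simpler form.

**THEOREM 2.** *Let $K$ be the cone of a signed Chebyshev system with $\kappa\le n$, and let $x\in int(K)$. Put $D(x)=\sum_{j=1}^{m-1}w_j\wedge w_{j+1}$. Let $E(x)$ have the columns $w_j-w_{j+1}$, $j\in\Gamma$, and, if $n-\kappa$ is even, the additional column $w_m$. Then*

$$I(x)=|\mathrm{Pf}(D(x)|E(x))|,\qquad\Phi(x)=\frac12\ln\det\begin{bmatrix}D(x)&E(x)\\-E(x)^T&0\end{bmatrix}.\tag{3.2}$$

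**Proof.** Put $\beta_0=\bigwedge_{j\in\Gamma}(e_j-e_{j+1})$ and $\omega_0=\sum_{j=1}^{m-1}e_j\wedge e_{j+1}$. Then $\partial\beta_0=0$ and $\partial\omega_0=e_m-e_1$. The bivector in (2.2) is $\omega_0+e_m\wedge e_1$, and its second summand is annihilated by multiplication with either $e_m$ or $e_m-e_1$.

If $n-\kappa$ is odd, take $\tau=\beta_0\wedge\omega_0^{(r+1)}$. Then

$$\partial\tau=\pm\beta_0\wedge(e_m-e_1)\wedge\omega_0^{(r)}=\pm\sigma(\mathcal B).$$

If $n-\kappa$ is even, take $\tau=e_m\wedge\beta_0\wedge\omega_0^{(r)}=\pm e_m\wedge\sigma(\mathcal B)$. Again $\partial\tau=\pm\sigma(\mathcal B)$. In both cases Proposition 1, Lemmas 1 and 2, and (3.1) give the result. ∎

The case $\Gamma=\emptyset$ recovers Theorems 5 and 6 of [11]. The matrices in Theorems 1 and 2 have order at most $2n+2$, so $I(x)^2$ is computed in $O(mn^2+n^3)$ arithmetic operations.

**EXAMPLE 2.** Let $u(t)=(1,t,t^2)^T$, $t_j=j-1$, $m=4$, $\epsilon=(+,+,-,-)$ and $x(t)=3-2t$. Formula (3.2) gives

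$$I(x)=|\det[w_2,w_3,w_4]-\det[w_1,w_2,w_3]|=4/3.$$

The triangulation of $K^*$ by the cones with index sets $124$ and $134$ gives $2/3+2/3$.

We now turn to the converse. Let $W(x)=[w_1,\dots,w_m]$, and let $\widehat W(x)$ be the block-diagonal matrix formed by $W(x)$ and the identity matrix of order $l$.

**DEFINITION 4.** *A system with proper cone $K$ has a Pfaffian representation if there are $l\ge0$, with $n+1+l$ even, and a constant real skew-symmetric matrix $C$ of order $m+l$ such that*

$$I(x)=|\mathrm{Pf}(\widehat W(x)\,C\,\widehat W(x)^T)|,\qquad\forall x\in int(K).$$

There is no restriction on $l$ or on the entries of $C$, and $C$ may depend on the system. A constant factor in front of the Pfaffian can be absorbed in $C$. Formula (1.1) and Theorems 1 and 2 are Pfaffian representations.

**THEOREM 3.** *Let $v_1,\dots,v_m$ be in general position and let $K$ be proper. The system has a Pfaffian representation if and only if it is of Gale type.*

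The necessity rests on a combinatorial statement, which is proved in the Appendix. For a square matrix $Q$, we write $Q_T$ for the principal submatrix with index set $T$.

**THEOREM 4.** *Let $\Sigma$ be the family of facets of a simplicial $n$-polytope whose vertices are labeled by some of the elements of $[1,m]$. Let $Q$ be a real skew-symmetric matrix indexed by the disjoint union of $[1,m]$ and a finite set $H$. Suppose that, for every $n$-set $S\subset[1,m]$,*

$$\det Q_{S\cup H}=\begin{cases}1,&S\in\Sigma,\\0,&S\notin\Sigma.\end{cases}$$

*Then $\Sigma$ is a Gale family.*

**Proof of Theorem 3.** Sufficiency is Theorem 1. Suppose that a representation is given, and let $H_0=[m+1,m+l]$.

The minor summation formula [13] states that $\mathrm{Pf}(TCT^T)=\sum_J\mathrm{Pf}(C_J)\det T^J$, where $T^J$ runs over the maximal square submatrices of $T$ and $J$ is the set of columns. Hence

$$\mathrm{Pf}(\widehat WC\widehat W^T)=R_\tau,\qquad\tau_J=\mathrm{Pf}(C_{J\cup H_0}).$$

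Since $I>0$ and $int(K)$ is connected, $I=\pm R_\tau$ with a fixed sign. By Lemma 1(c), $\partial\tau=\pm\sigma$.

The Pfaffian of the matrix $\|z_i^TCz_j\|$ is an alternating multilinear function of the vectors $z_i$. Therefore the coefficient of $e_S$ in $\partial\tau$ is the value of this function at the vectors $e_1+\dots+e_m$, $e_S$, $e_{H_0}$.

Let $Q$ be the skew-symmetric matrix obtained from $C$ by adding an index $0$, with $Q_{0i}=\sum_{j=1}^mC_{ji}$ for $i\ne0$. Let $H=H_0\cup\{0\}$. Then $\det Q_{S\cup H}$ is the square of the coefficient of $e_S$ in $\sigma$, and Theorem 4 applies. ∎

**COROLLARY 1.** *A simple system is of Gale type if and only if all sufficiently close systems have Pfaffian representations.*

**Proof.** Small perturbations preserve simplicity and the family $\Sigma$, and systems in general position are dense. Apply Theorems 1 and 3. ∎

**EXAMPLE 3.** Let $n=3$. If $r=0$, the cross-section of a cone of Gale type is a tetrahedron, a triangular prism or a cube. If $r=1$, exactly one block has two elements, and this block is either free or cyclic. Hence a system in general position in $\mathbf R^4$ has a Pfaffian representation if and only if the cross-section of $K$ is combinatorially a prism or the dual of a cyclic polytope. A cube with one vertex cut off is neither.

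**REMARK 2.** General position cannot be omitted from Theorem 3. A direct product of two cones with Pfaffian representations has one, since the characteristic functions multiply. The product of two cones over squares is not even simple.

## 4. Extensions.

We first pass to weak systems and to intervals, following the scheme of [11].

**THEOREM 5.** *Let $u(t_1),\dots,u(t_m)$ be a weak Chebyshev system, and suppose that $\epsilon_jx(t_j)>0$ for all $j$. Then $\kappa\le n$, and (3.2) holds at $x$.*

**Proof.** For $0<\lambda<1$ the vectors $\sum_i\lambda^{(i-j)^2}u(t_i)$, $j\in[1,m]$, form a Chebyshev system ([19]; see [11, Section 4]). They tend to $u(t_j)$ as $\lambda\to0$. For small $\lambda$, the point $x$ is interior to the cone of the corresponding signed system. Hence $\kappa\le n$, and Theorem 2 applies. By (2.1) and the continuity of the volume of a convex hull, both sides of (3.2) pass to the limit. ∎

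Let $T$ be the union of intervals $[c_i,d_i]$, $i\in[1,N]$, where $d_i<c_{i+1}$. Let $u:T\to\mathbf R^{n+1}$ be continuous and of bounded variation. Assume that the determinants $\det[u(t_0),\dots,u(t_n)]$, for $t_0<\dots<t_n$ in $T$, are nonnegative and not all zero. Given signs $\epsilon_1,\dots,\epsilon_N$ with $\kappa$ changes, put

$$K_T=\{x:\epsilon_ix(t)\ge0,\ \forall t\in[c_i,d_i],\ i\in[1,N]\}.$$

**THEOREM 6.** *Let $x$ satisfy all these inequalities strictly, and let $w(t)=u(t)/x(t)$. Then the characteristic function of $K_T$ at $x$ equals $|\mathrm{Pf}(D_T|E_T)|$, where*

$$D_T=\sum_{i=1}^N\int_{c_i}^{d_i}w\wedge dw+\sum_{i=1}^{N-1}w(d_i)\wedge w(c_{i+1}).$$

*The columns of $E_T$ are $w(d_i)-w(c_{i+1})$ for $\epsilon_i\ne\epsilon_{i+1}$ and, if $n-\kappa$ is even, $w(d_N)$.*

**Proof.** Take an increasing sequence of finite subsets of $T$ which contain all endpoints and have dense union. Theorem 5 applies to all but finitely many of them, with the border $E_T$. Since

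$$w_j\wedge w_{j+1}=w_j\wedge(w_{j+1}-w_j),$$

the matrices $D(x)$ are Riemann–Stieltjes sums converging to $D_T$. The volumes in (2.1) increase to the volume of $\mathrm{conv}(\{0\}\cup w(T))$, which is the set $\{y\in K_T^*:\langle x,y\rangle\le1\}$. ∎

Theorem 3 excludes formulas of one particular kind. The next result is an obstruction to efficient evaluation by any method. Its proof follows the finite-difference approach used for the volume problem by M. Dyer and A. Frieze [8] and L. Khachiyan [15]. Khachiyan's polytope is the convex hull of a cross-polytope and a point (see [2]). Here the cross-polytope is replaced by a cyclic polytope.

**THEOREM 7.** *For even $n$, $m>n$ and positive integers $t_1<\dots<t_m$ and $c$, let $K_c$ be the cone of polynomials $x(t)=\sum_{i=0}^nx_it^i$ such that*

$$x(t_j)\ge0,\ \forall j\in[1,m],\qquad x_{n-1}+cx_n\ge0.$$

*Given $n$, the $t_j$ and $c$, it is #P-hard (under Turing reductions) to compute the characteristic function of $K_c$ exactly at the polynomial $t^n$.*

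**Proof.** Let $n=2r$, and let $K$ be the cone defined without the last inequality. By Proposition 1, its family $\Sigma$ consists of the unions of $r$ disjoint pairs of cyclically adjacent indices. For $F\in\Sigma$ put

$$t_F=\sum_{j\in F}t_j,\qquad\rho_F=\prod_{i<j,\ i,j\in F}(t_j-t_i)\Big/\prod_{j\in F}t_j^n.$$

The inner normal of the facet $F$ is $\eta_F\prod_{j\in F}(t-t_j)$ with $\eta_F=\pm1$. Its scalar product with $h=(0,\dots,0,1,c)^T$ is $\eta_F(c-t_F)$. The cone $K_c^*$ is obtained from $K^*$ by adding the simplicial cones spanned by $h$ and the facets for which this product is negative. By the Vandermonde formula,

$$g(c):=c\,I_{K_c}(t^n)=c\,I_K(t^n)+\sum_{F\in\Sigma}\rho_F\max\{0,\eta_F(t_F-c)\}.$$

Hence, for $c\ge2$,

$$g(c+1)-2g(c)+g(c-1)=\sum_{F\in\Sigma,\ t_F=c}\rho_F.\tag{4.1}$$

Given positive integers $a_1,\dots,a_r$, it is #P-hard to find the number $\nu$ of sign vectors $\delta$ with $\sum\delta_ia_i=0$ (see [2, Section 5]). Put

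$$a=\sum_ia_i,\qquad M=2^{r+6}n^2a,\qquad M_i=4^iM,\qquad c=2\sum_iM_i.$$

Take for the $t_j$ the $r$ triples $M_i-a_i,\ M_i,\ M_i+a_i$. If $t_F=c$, then $F$ contains exactly two points of each triple, by uniqueness of expansions in base 4.

If $F$ omits the middle point of a triple, then the last point of this triple is paired with the first point of the cyclically next triple. That triple must then omit its middle point too. So the sum (4.1) contains one set omitting all middle points, and $\nu$ sets omitting none.

Put

$$\rho=\prod_ia_i\prod_{i<j}(M_j-M_i)^4\Big/\prod_iM_i^{2n}.$$

The ratio $\rho_F/\rho$ is $2^r$ for the first set and $1$ for the others, up to at most $2n^2$ factors $(1+\xi)^{\pm1}$ with $|\xi|\le a/M$. The product of these factors differs from 1 by at most $2^{-r-3}$. Since $\nu\le2^r$, the right-hand side of (4.1), divided by $\rho$, is within $1/4$ of $\nu+2^r$. All the numbers involved have polynomial length, so three evaluations determine $\nu$. ∎

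## 5. Appendix. Proof of Theorem 4.

Fix $F\in\Sigma$ and put $\bar F=[1,m]\setminus F$. We encode $\Sigma$ by a graph, determine the structure of this graph, and compare it with a Gale family.

*Step 1. Pivoting.* Let $U=F\cup H$, and write

$$Q=\begin{bmatrix}Q_1&Q_2\\-Q_2^T&Q_3\end{bmatrix},\qquad A=\begin{bmatrix}Q_1^{-1}&-Q_1^{-1}Q_2\\-Q_2^TQ_1^{-1}&Q_3+Q_2^TQ_1^{-1}Q_2\end{bmatrix},$$

where $Q_1=Q_U$. The matrix $A$ is skew-symmetric. By Tucker's theorem [20], $\det A_T=\det Q_{T\triangle U}/\det Q_U$ for every index set $T$. Hence, for $X\subset F$ and $Y\subset\bar F$ with $|X|=|Y|$,

$$\mathrm{Pf}\,A_{X\cup Y}=\begin{cases}\pm1,&(F\setminus X)\cup Y\in\Sigma,\\0,&\text{otherwise}.\end{cases}\tag{5.1}$$

*Step 2. The graph.* For $i\in F$, let $f(i)\in\bar F$ be the unique index such that $(F\setminus\{i\})\cup\{f(i)\}\in\Sigma$. By (5.1), for $y\in\bar F$ the entry $A_{iy}$ is $\pm1$ if $y=f(i)$, and is $0$ otherwise.

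For distinct $i,k\in F$, the link of $F\setminus\{i,k\}$ is a polygon. It consists of the edges $\{i,k\}$, $\{k,f(i)\}$, $\{i,f(k)\}$ and a path $\pi(i,k)$ from $f(i)$ to $f(k)$ in $\bar F$. This path has no edges if $f(i)=f(k)$. Call the pair $\{i,k\}$ *long* if the path has at least two edges. By (5.1), for distinct $y,z\in\bar F$ the number

$$A_{ik}A_{yz}-A_{iy}A_{kz}+A_{iz}A_{ky}$$

is $\pm1$ if $\{y,z\}$ is an edge of $\pi(i,k)$, and is $0$ otherwise. The last two terms contribute $\pm1$ if $\{y,z\}=\{f(i),f(k)\}$, and $0$ otherwise. We obtain two alternatives.

- If $\{i,k\}$ is long, then $A_{ik}A_{yz}$ is $\pm1$ on the edges of the cycle formed by $\pi(i,k)$ and $\{f(i),f(k)\}$, and is $0$ elsewhere.
- If $\{i,k\}$ is not long, then $A_{ik}A_{yz}=0$, except possibly for $\{y,z\}=\{f(i),f(k)\}$, where it may be $\pm2$.

Suppose that a long pair exists. Then the nonzero entries of $A_{\bar F}$ correspond to the edges of a cycle $Z$ of length at least three. All long pairs give this same cycle. Since $Z$ has more than one edge, $A_{ik}=0$ for all other pairs. If no long pair exists, put $Z=\emptyset$; then all products $A_{ik}A_{yz}$ are even integers.

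Let $G$ be the graph on $[1,m]$ whose edges are the pairs $\{i,f(i)\}$, the long pairs and the edges of $Z$. The terms of $\mathrm{Pf}\,A_{X\cup Y}$ correspond to the partitions of $X\cup Y$ into pairs. Since $|X|=|Y|$, each partition has equally many pairs inside $X$ and inside $Y$. Grouping these two by two, we see that every term is an integer. It is odd exactly when all its pairs are edges of $G$. Thus, for $|X|=|Y|$,

$$(F\setminus X)\cup Y\in\Sigma\iff G\text{ has an odd number of perfect matchings on }X\cup Y.\tag{5.2}$$

*Step 3. Two consequences of planarity.* If $\{i,k\}$ is long, then $\{f(i),f(k)\}$ is an edge of $Z$. We say that the pair *lies over* this edge. The path $\pi(i,k)$ is $Z$ with this edge removed.

(A) *Long pairs $\{i,k\}$ and $\{i,k'\}$ lie over the same edge.*

Suppose not, and consider the link of $F\setminus\{i,k,k'\}$. It contains the triangle $\{i,k,k'\}$, the triangles joining $k'$ to the edges of $\pi(i,k)$, and the triangles joining $k$ to the edges of $\pi(i,k')$. Each of the two paths visits every vertex of $Z$, and together they contain every edge of $Z$. So the graph of the link contains $Z$, the edge $\{k,k'\}$, and all edges from $k$ and $k'$ to $Z$. It therefore contains a subdivision of the complete graph on five vertices, which contradicts planarity.

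(B) *Let $\{i,k\}$ and $\{i',k'\}$ be long, with $f(i)=f(i')=z$ and $f(k)=f(k')=z'$. Then $\{i,k'\}$ or $\{i',k\}$ is long.*

Suppose not. Then $i,i',k,k'$ are distinct, and both $\pi(i,k')$ and $\pi(i',k)$ consist of the single edge $\{z,z'\}$. Let $y\ne z'$ be the other neighbor of $z$ on $Z$. The edge $\{z,y\}$ belongs to $\pi(i,k)$ and to $\pi(i',k')$. Hence the link of the $(n-3)$-set $(F\setminus\{i,i',k,k'\})\cup\{z\}$ contains the triangles

$$\{i',k,k'\},\quad\{i',k',y\},\quad\{i,k,y\},\quad\{i',k,z'\},\quad\{i,k',z'\}.$$

The first comes from $f(i)=z$, and the others from the four paths just mentioned. Their edges join each of $i,i',k$ to each of $k',y,z'$. This again contradicts planarity.

*Step 4. The blocks.* For $y\in\bar F$, let $B(y)$ consist of $y$ and of those $i\in F$ with $f(i)=y$ which belong to no long pair.

Orient $Z$, and consider an edge $(z,z')$. Among the elements of long pairs lying over it, let $L$ be the set of those with $f=z'$ and $R$ the set of those with $f=z$. By (B), the neighborhoods in $R$ of the elements of $L$ are totally ordered by inclusion. List the distinct ones as $R=N_1\supsetneq\dots\supsetneq N_h$, where $h\ge0$, and put $N_{h+1}=\emptyset$. Let $L_a$ be the set of elements of $L$ with neighborhood $N_a$, and let $R_b=N_b\setminus N_{b+1}$. These sets are nonempty, and

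$$i\in L_a\text{ and }k\in R_b\text{ form a long pair}\iff a\le b.$$

By (A), the sets $L_a,R_b$ of all edges of $Z$, together with the sets $B(y)$, partition $[1,m]$. Going around $Z$, place them on a circle so that each edge contributes the segment

$$B(z),\ L_1,\ R_1,\ \dots,\ L_h,\ R_h,\ B(z').$$

Declare the blocks $B(y)$, $y\notin Z$, free, and let $r$ be the sum of the numbers $h$. Then $p=|Z|+2r>2r$ and $q=m-n+2r$. If $Z=\emptyset$, take $r=0$ and declare one block cyclic, so that $p=1$.

This defines a Gale family $\Sigma(\mathcal B)$. It contains $F$: choose the pairs $(L_a,R_a)$ and omit $y$ from each $B(y)$.

*Step 5. Comparison.* We work in the exterior algebra over the field with two elements. Let $\iota_j$ be contraction with the $j$-th dual basis vector, and let $\iota_B=\sum_{j\in B}\iota_j$. Put

$$\psi=\beta\prod_{s=1}^p(1+e_{b_s}e_{b_{s+1}}).$$

As in Lemma 2, the part of $\psi$ of degree $n$ is $\sum_{S\in\Sigma(\mathcal B)}e_S$.

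The product $e_j\psi$ depends only on the block containing $j$. For a block $B$, the derivation $\iota_B$ annihilates $\beta$. Also $\iota_b(1+e_be_c)=e_c(1+e_be_c)$ for $b\ne c$. Hence

$$\iota_B\psi=0\quad\text{if }B\text{ is free or }p=1,\qquad\iota_{B_s}\psi=(e_{b_{s-1}}+e_{b_{s+1}})\psi\quad\text{if }s\le p.\tag{5.3}$$

Put $\gamma_j=\iota_j$ and $\gamma_j^*=e_j$ for $j\in F$. Put $\gamma_j=e_j$ and $\gamma_j^*=\iota_j$ for $j\in\bar F$. We claim that, for every $i\in[1,m]$,

$$\gamma_i^*\psi=\sum_{j\sim i}\gamma_j\psi,\tag{5.4}$$

where $\sim$ is adjacency in $G$. When (5.3) is summed over every second block of a segment of the circle, the right-hand sides telescope. There are five cases.

- Let $i\in B(y)\setminus\{y\}$. Its only neighbor is $y$, and (5.4) reads $e_i\psi=e_y\psi$.
- Let $i=y\in\bar F\setminus Z$. Its neighbors form $B(y)\setminus\{y\}$, and (5.4) reads $\iota_{B(y)}\psi=0$.
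- Let $i\in L_a$, over the edge $(z,z')$. Its neighbors are $z'$ and the elements of $R_a,\dots,R_h$. Summing (5.3) over these blocks gives $(e_i+e_{z'})\psi$, as required.
- Let $i\in R_b$, over the edge $(z,z')$. Its neighbors are $z$ and the elements of $L_1,\dots,L_b$. Summing (5.3) over these blocks gives $(e_z+e_i)\psi$, as required.
- Let $i=z\in Z$, with predecessor $z^-$ and successor $z^+$. Its neighbors are $z^-$, $z^+$, the other elements of $B(z)$, the elements of the blocks $L_a$ over $(z^-,z)$, and those of the blocks $R_b$ over $(z,z^+)$. These blocks, with $B(z)$, are every second block between $B(z^-)$ and $B(z^+)$. Summing (5.3) over them gives $(e_{z^-}+e_{z^+})\psi$, as required.

For $T\subset[1,m]$, let $\chi(T)$ be the coefficient of $e_{F\triangle T}$ in $\psi$. Then $\chi(\emptyset)=1$, because $F\in\Sigma(\mathcal B)$. For $i\in T$, comparing the coefficients of $e_{F\triangle(T\setminus\{i\})}$ in (5.4) gives

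$$\chi(T)=\sum_{j\in T,\ j\sim i}\chi(T\setminus\{i,j\}).$$

The number of perfect matchings of $G$ on $T$ satisfies the same recursion with the same initial value, so it is congruent to $\chi(T)$ modulo 2. By (5.2), an $n$-set belongs to $\Sigma$ if and only if it belongs to $\Sigma(\mathcal B)$. ∎
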